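\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\real}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Convergence of a Greedy Active Set Method\\ for Non-Negative Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short convergence analysis of SolveNNQ, an active set method of Cheng and Wong for non-negative quadratic programs in $\nu$ variables. Their main theorem says that if a certain line search always travels at least $1/\lambda$ times the distance to the optimum, then the optimality gap shrinks by a factor $e$ within $O(\lambda\sqrt{\nu\log\nu})$ iterations. Their search direction comes from a histogram comparison and a recursive use of spherical trigonometry. We obtain one by truncating the gradient, and the bound follows from a single chain of inequalities. For our direction it improves to $\lceil 2\lambda\sqrt{\nu/\tau}\rceil$, where $\tau$ is the number of variables released at a time. The same chain proves their second theorem, on proximity graphs with degree constraints, with no orthogonalization.
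\end{abstract}

\section{Introduction}

We consider the \emph{NNQ problem} of minimizing $f(x)=\norm{Ax}^2+\ip{a,x}$ over the vectors $x\in\real^\nu$ with $Bx\ge b$ and $x\ge0$. The method SolveNNQ of Cheng and Wong~\cite{CW} holds most variables at zero, passes the others to a solver, and uses the resulting Lagrange multipliers to decide which variables to release next. It was analyzed on three problems, each of which has the above form up to an additive constant in the objective.

The first is non-negative least squares (NNLS). Given $A\in\real^{d\times n}$ and $c\in\real^d$, it asks for $x\ge0$ that minimizes $\norm{Ax-c}^2$. Here $\nu=n$.

The other two assign weights $x\ge0$ to the $\nu=n(n-1)/2$ edges of the complete graph on points $P_1,\dots,P_n\in\real^d$. Let $U$ be the vertex-edge incidence matrix, and let $\ell$ be the given vector of squared edge lengths. The ZHLG problem~\cite{ZHL} minimizes $\frac1d\ip{\ell,x}+\frac\mu2\norm{Ux-1_n}^2+\frac\rho2\norm{x}^2$, where $\mu,\rho\ge0$. The DKSG problem~\cite{DKS} minimizes $\sum_i\norm{\sum_{j\ne i}(x)_{ij}(P_i-P_j)}^2$ subject to $Ux\ge1_n$. So $B=U$ and $b=1_n$ for DKSG, whereas NNLS and ZHLG have no constraints $Bx\ge b$.

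\subsection{Related work}

\paragraph{Analyses of SolveNNQ}
Cheng and Wong~\cite{CW} bound the progress of an iteration by the progress of one line search, and compare this with a first-order bound on the gap. We keep that plan. For their main theorem, on NNLS and ZHLG, most of the work lies in finding the direction (their Lemmas~3--6). They compare the squared gradient coordinates with a harmonic sequence to select some coordinate axes, and then merge these axes in pairs, tracking the angles with the spherical law of cosines. For DKSG they pass to a penalized system, estimate the entries of a Gram--Schmidt basis, and convert penalized optima back to feasible solutions (their Lemmas~8--12). They later applied the same plan to $\ell_1$-regularized least squares~\cite{CW25}. We know of no other proof of the two theorems.

\paragraph{Greedy selection and penalties}
Our tools are standard. Kitahara and Mizuno~\cite{KM}, following Ye~\cite{Ye}, analyzed the simplex method by measuring both the gap and the progress against the most negative reduced cost. Lemma~\ref{lem:gap} is the convex analog of their gap bound. Similar comparisons are used for Gauss--Southwell coordinate descent~\cite{Nut} and for fully corrective greedy methods~\cite{Loc,SSZ}. The averaging step in Lemma~\ref{lem:dir} is well known in gradient sparsification~\cite[Lemma~A.1]{SCJ}. Completing a square against a multiplier, as in Lemma~\ref{lem:ext}, is a classical device for quadratic penalties; see~\cite{Ber} for that subject.

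\paragraph{Our contributions}
We reprove Theorems~1 and~2 of~\cite{CW} from the KKT conditions, using no lemma of that paper. In place of its Lemmas~3--6 we need only the fact that the $\tau$ largest of $\nu$ non-negative numbers make up at least a fraction $\tau/\nu$ of the sum. For DKSG, one duality inequality applied at two consecutive iterates does all the translation between the penalized and the original systems. Both theorems cover the directions used in~\cite{CW}, so we assume nothing more than is assumed there.

Two points in~\cite{CW} need care. Its running times rest on a count of free variables that is slightly too low for the printed pseudocode; Section~\ref{sec:alg} gives a counterexample and the correction. Also, its DKSG assumption cannot hold at a suboptimal iterate for the particular direction constructed there. We therefore prove that theorem for a larger class of directions, as explained at the end of Section~\ref{sec:dksg}.

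\section{Algorithm}
\label{sec:alg}

\paragraph{Notation}
Norms are Euclidean, $(x)_i$ is the $i$-th coordinate of $x$, and $\supp(x)$ is the set of indices of its non-zero coordinates. We write $e_i$ for the $i$-th standard basis vector and $1_n$ for the all-ones vector. We assume $\nu\ge2$ and fix any optimal solution $x_*$.

\paragraph{KKT conditions}
The $r$-th iterate $x_r$ minimizes $f$ over the feasible points that vanish on an \emph{active set} $S_r\subseteq[\nu]$. The variables outside $S_r$ are \emph{free}. The constraints are affine, so the KKT conditions~\cite[Chapter~5]{BV} provide multipliers $u_r\ge0$ and $v_r$ with
\begin{equation}
\label{eq:kkt}
\nabla f(x_r)=v_r+B^tu_r,\qquad \ip{u_r,Bx_r-b}=0,\qquad (v_r)_i(x_r)_i=0\ \text{ for all } i,
\end{equation}
and $(v_r)_i\ge0$ for $i\notin S_r$. For NNLS and ZHLG, all terms involving $u_r$ are absent. Define
\[
w_r=\max\{-v_r,0\}\ \text{ (coordinatewise)},\qquad E_r=\supp(w_r),\qquad \Delta_r=f(x_r)-f(x_*).
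\]
Since $E_r\subseteq S_r$, the vector $w_r$ is orthogonal to every vector that vanishes on $S_r$, and in particular to $x_r$.

\paragraph{Algorithm specification}
SolveNNQ has integer parameters $\tau\in[\nu]$, $\beta_0>\tau$ and $\beta_1$. It starts with $\beta_0$ sampled free variables. For DKSG, the edges of a spanning star are freed as well, which makes the first subproblem feasible. After computing $x_r$, the method stops if $E_r=\emptyset$. Otherwise, let $E_r'$ index the $\min\{\tau,|E_r|\}$ largest coordinates of $w_r$. The next active set is
\begin{itemize}
\item[(a)] $S_{r+1}=S_r\setminus E_r$, if $|E_r|<\beta_0$ or $r>\beta_1$;
\item[(b)] $S_{r+1}=[\nu]\setminus(\supp(x_r)\cup E_r')$, otherwise.
\end{itemize}
The convergence proofs use only one property of these rules:
\begin{equation}
\label{eq:free}
S_{r+1}\ \text{ is disjoint from }\ \supp(x_r)\cup E_r'.
\end{equation}
In particular, $\Delta_{r+1}\le\Delta_r$. The next two lemmas bound the gap from above and the progress of a line search from below.

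\begin{lemma}
\label{lem:gap}
Every $z\ge0$ satisfies $f(x_r)-f(z)\le\ip{w_r,z-x_r}+\ip{u_r,b-Bz}$.
\end{lemma}
\begin{proof}
Convexity and \eqref{eq:kkt} give $f(x_r)-f(z)\le\ip{\nabla f(x_r),x_r-z}=\ip{-v_r,z}+\ip{u_r,b-Bz}$. As $z\ge0$, we have $\ip{-v_r,z}\le\ip{w_r,z}=\ip{w_r,z-x_r}$.
\end{proof}

Taking $z=x_*$ shows that $\Delta_r=0$ when the method stops. We define all later gaps to be zero.

\begin{lemma}
\label{lem:line}
Let $\varphi$ be a quadratic function, $p$ a unit vector, and $\sigma=-\ip{\nabla\varphi(x),p}$. If $y=x+tp$ with $t\ge0$ minimizes $\varphi$ on the segment $xy$, then $\varphi(x)-\varphi(y)\ge\frac12\sigma\norm{y-x}$.
\end{lemma}
\begin{proof}
Assume $t>0$ and write $\varphi(x+\alpha p)=\varphi(x)-\sigma\alpha+\kappa\alpha^2$. The derivative at $\alpha=t$ is not positive, so $\kappa t\le\sigma/2$. Hence $\sigma t-\kappa t^2\ge\sigma t/2$.
\end{proof}

\paragraph{Size of the subproblems}
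Let $T(m)$ be the time to solve a convex quadratic program with at most $m$ variables and $O(m)$ constraints, including $O(m^2)$ time to set it up. One may take $T(m)=O(m^3L)$ for inputs of $L$ bits~\cite{MA}. Let $k=\max\{1,\max_r|\supp(x_r)|\}$. For DKSG we have $k\ge n/2$, because the support of a feasible point covers all vertices.

Suppose that there are at most $\beta_1$ iterations. In~\cite{CW}, each iteration is charged for $k+\beta_0$ free variables. This is correct under rule~(b). It is also correct if rule~(a) is \emph{pruned} to $S_{r+1}=[\nu]\setminus(\supp(x_r)\cup E_r)$ for $r\le\beta_1$, which preserves~\eqref{eq:free}. Without pruning, the count can be exceeded.\footnote{Take NNLS with $\beta_0=3$, target $c=(1,0)$, three initially free columns $(0,1)$, and two more columns $(1,0)$ and $(1,1)$. Then $x_1=0$, rule~(a) leaves all five variables free, and $x_2=e_4$ is optimal. So $k+\beta_0=4<5$.} However, at most $2k+\beta_0$ variables are free at the start or after rule~(b), and each use of rule~(a) adds fewer than $\beta_0$. So every iteration has at most $m$ free variables, where
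\begin{equation}
\label{eq:m}
m=k+\beta_0\ \text{ with pruning},\qquad m=2k+(\beta_1+1)\beta_0\ \text{ without}.
\end{equation}
For constant $\beta_1$ (it is $15$ in~\cite{CW}), both cases give the solver time $O((k+\beta_0)^3L)$.

\section{Analysis for NNLS and ZHLG}
\label{sec:nnls}

For these two problems, $\nabla f(x_r)=v_r$. When $E_r\ne\emptyset$, call a unit vector $p\ge0$ with $\supp(p)\subseteq E_r'$ a \emph{$\gamma$-steep direction} if
\[
\ip{w_r,p}\ge\norm{w_r}/\gamma .
\]
The directions allowed in the main theorem of~\cite{CW}, namely those described in its Lemma~6, are exactly the $\sqrt{2\nu\ln\nu}$-steep ones. (Our $w_r$ is written $-\mathtt{v}_r\!\downarrow\!J_r$ there.) Since $\nu/\tau\le2\nu\ln\nu$, the next lemma shows that they exist.

\begin{lemma}
\label{lem:dir}
Let $\bar w$ agree with $w_r$ on $E_r'$ and vanish elsewhere. Then $\bar w/\norm{\bar w}$ is $\sqrt{\nu/\tau}$-steep.
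\end{lemma}
\begin{proof}
We have $\ip{w_r,\bar w/\norm{\bar w}}=\norm{\bar w}$. The square of this value is the sum of the $\tau$ largest of the $\nu$ numbers $(w_r)_i^2$, so it is at least $\frac\tau\nu\norm{w_r}^2$.
\end{proof}

\begin{theorem}
\label{thm:main}
Run SolveNNQ on an NNLS or ZHLG problem. In each iteration, let $p_r$ be any $\gamma$-steep direction, and let $y_r$ minimize $f$ on the ray from $x_r$ along $p_r$. Assume that $\norm{y_r-x_r}\ge\frac1\lambda\norm{x_*-x_r}$ in each iteration.
\begin{itemize}
\item[(i)] For all $r$, we have $\Delta_{r+i}\le\Delta_r/e$ with $i=\lceil2\gamma\lambda\rceil$. Thus $i=O(\lambda\sqrt{\nu\log\nu})$ for all directions allowed in~\cite{CW}, and $i=\lceil2\lambda\sqrt{\nu/\tau}\rceil$ for the directions of Lemma~\ref{lem:dir}.
\item[(ii)] Initialization costs $T(\beta_0)+O(dn^2)$ for NNLS and $T(\beta_0)+O(n^4)$ for ZHLG. If there are at most $\beta_1$ iterations, each costs $T(m)+O(k\nu)$, with $m$ as in~\eqref{eq:m}.
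\end{itemize}
\end{theorem}
\begin{proof}
The point $y_r$ is non-negative and vanishes on $S_{r+1}$ by \eqref{eq:free}, so $f(x_{r+1})\le f(y_r)$. Since $\supp(p_r)\subseteq E_r$, we also have $-\ip{\nabla f(x_r),p_r}=\ip{w_r,p_r}$. Therefore,
\begin{align*}
\Delta_r&\le\norm{w_r}\,\norm{x_*-x_r} &&\text{(Lemma~\ref{lem:gap} and Cauchy--Schwarz)}\\
&\le\gamma\lambda\,\ip{w_r,p_r}\,\norm{y_r-x_r} &&\text{(steepness and the assumption)}\\
&\le2\gamma\lambda\,(\Delta_r-\Delta_{r+1}) &&\text{(Lemma~\ref{lem:line} and $f(x_{r+1})\le f(y_r)$).}
\end{align*}
So $\Delta_{r+1}\le(1-\frac1{2\gamma\lambda})\Delta_r\le e^{-1/(2\gamma\lambda)}\Delta_r$, which proves (i).

For (ii), initialization forms $A^tA$ and $a$ and calls the solver on $\beta_0$ variables. For NNLS, there are $O(n^2)$ entries, each an inner product in $\real^d$. For ZHLG, $A^tA=\frac\mu2U^tU+\frac\rho2I$ and $a=\ell/d-\mu U^t1_n$ have $O(n^4)$ entries, each computable in constant time. An iteration evaluates $v_r=2A^tAx_r+a$ from at most $k$ columns in $O(k\nu)$ time. It then finds $E_r'$ in $O(\nu)$ time by linear-time selection~\cite{BFPRT}, and calls the solver on at most $m$ variables.
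\end{proof}

Part~(i) does not involve $\beta_1$. Also, since the gap never grows, any $\lceil2\gamma\lambda\rceil$ iterations that meet the assumption reduce it by a factor $e$, whatever happens between them.

\section{Analysis for DKSG}
\label{sec:dksg}

The DKSG assumption of~\cite{CW} is phrased in terms of an auxiliary problem with a large parameter $M$. We recall that problem, carry Lemma~\ref{lem:gap} over to it, and repeat the chain above. The run of SolveNNQ itself does not depend on $M$.

\subsection{Extended system}

The extended system has variables $\hat z=(z,s,h)\in\real^\nu\times\real^n\times\real^n$. It minimizes
\[
\hat f(\hat z)=f(z)+\tfrac12M^3\norm{h-1_n}^2\quad\text{subject to}\quad Bz-s+Mh=(1+M)1_n,\quad\hat z\ge0 .
\]
Let $\hat x_*$ be an optimal solution. The point $(x_*,Bx_*-1_n,1_n)$ is feasible, so $\hat f(\hat x_*)\le f(x_*)$. As in~\cite{CW}, the iterate $x_r$ is lifted to the feasible point
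\[
\hat x_r=\bigl(x_r,\ Bx_r-1_n+u_r/M,\ 1_n+u_r/M^2\bigr).
\]
Its value is $\hat f(\hat x_r)=f(x_r)+\varepsilon_r$, where $\varepsilon_r=\norm{u_r}^2/(2M)$.

\begin{lemma}
\label{lem:ext}
Every feasible $\hat z=(z,s,h)$ satisfies $f(x_r)-\hat f(\hat z)\le\ip{w_r,z-x_r}+\varepsilon_r$.
\end{lemma}
\begin{proof}
Let $q=M(h-1_n)$. Then $1_n-Bz=q-s\le q$, so
\[
\ip{u_r,1_n-Bz}\le\ip{u_r,q}\le\varepsilon_r+\tfrac M2\norm{q}^2=\varepsilon_r+\hat f(\hat z)-f(z).
\]
Substitute this into Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Descent directions}

Suppose that $E_r\ne\emptyset$, and let $j\in E_r'$ index a largest coordinate of $w_r$. Call a unit vector $\hat p$ \emph{admissible} if it vanishes on $S_{r+1}$, the point $\hat x_r+\alpha\hat p$ is feasible for some $\alpha>0$, and
\[
-\ip{\nabla\hat f(\hat x_r),\hat p}\ge\tfrac23(w_r)_j .
\]
We check that the direction of~\cite{CW} qualifies. Let $H$ be the linear space of all $(\xi,\zeta,\eta)$ such that $B\xi-\zeta+M\eta=0$, $\supp(\xi)\subseteq\supp(x_r)\cup\{j\}$, and $(\zeta)_i=0$ whenever $(Bx_r)_i=1$. That direction is the orthogonal projection of $(e_j,0,0)$ onto $H$, scaled to unit length.

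\begin{lemma}
\label{lem:adm}
For $M\ge2$, this projected direction $\hat p$ is admissible.
\end{lemma}
\begin{proof}
The space $H$ contains $(e_j,0,-Be_j/M)$, and $\hat p$ maximizes the $j$-th coordinate among the unit vectors in $H$. Hence $(\hat p)_j\ge(1+2/M^2)^{-1/2}\ge\frac23$. By \eqref{eq:kkt}, the gradient $\nabla\hat f(\hat x_r)=(v_r+B^tu_r,\,0,\,Mu_r)$ has inner product $\ip{v_r,\xi}+\ip{u_r,\zeta}=-(w_r)_j(\xi)_j$ with every $(\xi,\zeta,\eta)\in H$. This gives the required slope. Apart from increasing coordinate $j$, the direction $\hat p$ changes only positive coordinates of $\hat x_r$. So short steps are feasible, and $\hat p$ vanishes on $S_{r+1}$ by~\eqref{eq:free}.
\end{proof}

\subsection{Convergence}

As in~\cite[Lemma~12]{CW}, the value $\lambda$ is fixed first, and then $M$ is taken large enough.

\begin{theorem}
\label{thm:dksg}
Suppose that SolveNNQ takes at most $\beta_1$ iterations on a DKSG problem. Fix $\lambda>0$ and let $M$ be sufficiently large. In each iteration, let $\hat p_r$ be any admissible direction, and let $\hat y_r$ minimize $\hat f$ on the feasible part of the ray from $\hat x_r$ along $\hat p_r$. Assume that $\norm{\hat y_r-\hat x_r}\ge\frac1\lambda\norm{\hat x_*-\hat x_r}$ in each iteration.
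\begin{itemize}
\item[(i)] For all $r$, we have $\Delta_{r+i}\le\Delta_r/e$ with $i=\lceil6\lambda\sqrt\nu\rceil=O(\lambda n)$.
\item[(ii)] Initialization costs $T(n+\beta_0)+O(dn^4)$, and each iteration costs $T(m)$, with $m$ as in~\eqref{eq:m}.
\end{itemize}
\end{theorem}
\begin{proof}
Both $\hat y_r$ and $x_{r+1}$ vanish on $S_{r+1}$, which contains $\supp(w_{r+1})$. So Lemma~\ref{lem:ext} at index $r+1$ gives $\hat f(\hat y_r)\ge f(x_{r+1})-\varepsilon_{r+1}$. Therefore,
\begin{align*}
\Delta_r-\varepsilon_r&\le\norm{w_r}\,\norm{\hat x_*-\hat x_r} &&\text{(Lemma~\ref{lem:ext} and $\hat f(\hat x_*)\le f(x_*)$)}\\
&\le\lambda\sqrt\nu\,(w_r)_j\,\norm{\hat y_r-\hat x_r} &&\text{(choice of $j$ and the assumption)}\\
&\le3\lambda\sqrt\nu\,\bigl(\hat f(\hat x_r)-\hat f(\hat y_r)\bigr) &&\text{(Lemma~\ref{lem:line} and admissibility)}\\
&\le3\lambda\sqrt\nu\,(\Delta_r-\Delta_{r+1}+\varepsilon_r+\varepsilon_{r+1}).
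\end{align*}
Take $M$ so large that $\varepsilon_r+3\lambda\sqrt\nu(\varepsilon_r+\varepsilon_{r+1})\le\Delta_r/2$ for the finitely many $r$ with $\Delta_r>0$. For these $r$ we get $\Delta_{r+1}\le(1-\frac1{6\lambda\sqrt\nu})\Delta_r$. A zero gap stays zero, so (i) follows.

For (ii), the column of $A$ for an edge has one block of $d$ entries for each endpoint and is zero elsewhere. So each entry of $A^tA$ takes $O(d)$ time, and it vanishes unless the two edges meet. The first subproblem has fewer than $n+\beta_0$ variables, which gives the initialization bound. Each column of $A^tA$ has $O(n)$ non-zero entries, so an iteration finds $v_r=2A^tAx_r-B^tu_r$ and $E_r'$ in $O(kn+n^2)$ time. As $n\le2k\le2m$, this is part of the $O(m^2)$ set-up time, and the subproblem has $O(m)$ constraints.
\end{proof}

We allow all admissible directions for the following reason. The projected direction $\hat p=(\xi,\zeta,\eta)$ has $(\hat p)_j\ge(1+2/M^2)^{-1/2}$, so it tends to $(e_j,0,0)$ as $M\to\infty$. Then $M\eta=\zeta-B\xi$ tends to $-Be_j$. The coefficient $\kappa$ in the proof of Lemma~\ref{lem:line} is thus at least $\frac12M^3\norm{\eta}^2=(1+o(1))M$, while $\sigma\le(w_r)_j$. Hence $\norm{\hat y_r-\hat x_r}=O(1/M)$. If $\Delta_r>0$, the first line of the chain keeps $\norm{\hat x_*-\hat x_r}$ away from zero, so the assumption fails for this direction once $M$ is large. This obstruction does not apply to admissible directions that leave $h$ unchanged, since for them $\kappa\le\norm{A}^2$.

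\section{Conclusion}

Both convergence theorems for SolveNNQ come from measuring two quantities against the negative part $w_r$ of the multipliers. The gap is at most $\norm{w_r}$ times the distance to the optimum, and the largest coordinates of $w_r$ supply a direction whose slope is a known fraction of $\norm{w_r}$. Like the original theorems, ours depend on an assumption about the length of the line search. For DKSG, it would be useful to know which point sets satisfy it with a moderate $\lambda$.

\begin{thebibliography}{99}

\bibitem{Ber} D.~P. Bertsekas. On penalty and multiplier methods for constrained minimization. \emph{SIAM J. Control Optim.} 14, 1976.

\bibitem{BFPRT} M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, R.~E. Tarjan. Time bounds for selection. \emph{J. Comput. Syst. Sci.} 7, 1973.

\bibitem{BV} S.~Boyd, L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

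\bibitem{CW} S.-W. Cheng, M.~T. Wong. On non-negative quadratic programming in geometric optimization. arXiv:2207.07839.

\bibitem{CW25} S.-W. Cheng, M.~T. Wong. A dynamic working set method for compressed sensing. arXiv:2505.09370.

\bibitem{DKS} S.~I. Daitch, J.~A. Kelner, D.~A. Spielman. Fitting a graph to vector data. \emph{Proc. ICML}, 201--208, 2009.

\bibitem{KM} T.~Kitahara, S.~Mizuno. A bound for the number of different basic solutions generated by the simplex method. \emph{Math. Program.} 137, 2013. arXiv:1101.3820.

\bibitem{Loc} F.~Locatello, M.~Tschannen, G.~R\"atsch, M.~Jaggi. Greedy algorithms for cone constrained optimization with convergence guarantees. arXiv:1705.11041.

\bibitem{MA} R.~D.~C. Monteiro, I.~Adler. Interior path following primal-dual algorithms. Part~II: Convex quadratic programming. \emph{Math. Program.} 44, 43--66, 1989.

\bibitem{Nut} J.~Nutini, M.~Schmidt, I.~H. Laradji, M.~Friedlander, H.~Koepke. Coordinate descent converges faster with the Gauss--Southwell rule than random selection. arXiv:1506.00552.

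\bibitem{SSZ} S.~Shalev-Shwartz, N.~Srebro, T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} 20, 2010.

\bibitem{SCJ} S.~U. Stich, J.-B. Cordonnier, M.~Jaggi. Sparsified SGD with memory. arXiv:1809.07599.

\bibitem{Ye} Y.~Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.} 36, 2011.

\bibitem{ZHL} Y.-M. Zhang, K.~Huang, X.~Hou, C.-L. Liu. Learning locality preserving graph from data. \emph{IEEE Trans. Cybern.} 44, 2014.

\end{thebibliography}

\end{document}
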